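\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\lo}{\underline{b}}
\newcommand{\hi}{\bar{b}}

\begin{document}

\title{A Short Proof of Asynchronous Convergence\\
for Multi-relay Auctions with Bounded Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous bidding is studied for the multi-relay SNR auction of Huang, Han,
Chiang and Poor, with fixed prices and positive reserve bids. A short proof is
given of their convergence theorem: if a unique nonzero Nash equilibrium
exists, there are finite bid bounds under which best response updates reach it
from every starting point. Each user is only required to update infinitely
often. When best responses are unique, any finite bounds that enclose the
equilibrium will do. For a fixed tie-breaking rule, the bounds that work are
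determined exactly. The proof adds up the users' limiting errors, one
inequality per user, and the reserve bid forces the sum to vanish. It needs no
weighted norm, contraction modulus, induction or general convergence theorem.
It gives no convergence rate.
\end{abstract}

\section{Introduction}

In cooperative communication (e.g., \cite{SEA}), relays spend their own power
to forward the signals of other nodes. When many users share several relays,
this power has to be divided, preferably without a central controller. Huang,
Han, Chiang and Poor \cite{HHCP} let each relay divide its power in proportion
to the bids it receives. Their main result, \cite[Theorem~5]{HHCP}, says that
the users need no common clock. If the SNR auction has a unique nonzero Nash
equilibrium (NE), and the gaps between each user's updates are bounded, then
best response updates clipped to suitable bounds converge globally to the NE.

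In this paper, we prove that theorem in a few lines, starting from the auction
rules. We show that each user's limiting error is at most its equilibrium share
of the relay's power times the total limiting error. The shares add up to less
than one, because the reserve bid holds some power back. Hence the total is
zero. The argument allows unbounded gaps between updates, and it identifies all
finite bounds that work.

Share auctions of this type were studied for spectrum in \cite{HBH}, and for one
relay with synchronous updates in \cite{HHCP07}. The paper \cite{HHCP} omits its
proofs. Asynchronous convergence is also treated in the journal version
\cite{HHCP08}, whose proof we have not been able to compare line by line. The
updates have the form of linear power control \cite{FM}, for which the standard
proofs have two stages. The first produces a shrinking sequence of boxes around
the fixed point, either from monotonicity and scalability \cite{Yates} or from a
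contraction in a weighted maximum norm \cite{CM,FJC}. The second shows, by
induction over rounds of updates, that the iterates eventually stay in each box
\cite[Ch.~6]{BT}. The shortest such route known to us is that of \cite{FJC},
which also covers clipping. Even with explicit weights, it has to establish a
contraction modulus and then run or cite the induction. Here the first stage is
replaced by a plain sum over the users, and the second by a single limit
superior.

The ingredients are not new. The linear form of the best responses, and the fact
that the equilibrium shares sum to less than one, appear in \cite{HBH,HHCP07}.
The two monotonicity properties used for (\ref{eq:step}) are scalar, nonstrict
forms of the axioms of Yates \cite{Yates}. Taking a limit superior in a
recursive inequality is a standard device of analysis. Our contribution is the
short proof obtained by combining them.

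\section{System Model}

We use the amplify-and-forward model of \cite{HHCP}, with relays $r_k$,
$k=1,\dots,K$, and users $i=1,\dots,I$. User $i$ has a source $s_i$ with fixed
power $P_{s_i}$ and a destination $d_i$. Channel gains are denoted by $G$, the
noise level by $\sigma^2$, and the bandwidth by $W$. The direct link has SNR
$\Gamma_i=P_{s_i}G_{s_i,d_i}/\sigma^2$. If relay $r_k$ gives user $i$ a part
$P_{ik}$ of its total power $P_{r_k}$, this SNR grows by
\[
\triangle\mathtt{SNR}_{ik}
=\frac{P_{ik}P_{s_i}G_{r_k,d_i}G_{s_i,r_k}}
{\sigma^2\,(P_{ik}G_{r_k,d_i}+P_{s_i}G_{s_i,r_k}+\sigma^2)} .
\]
With $n_i$ the number of relays for which $P_{ik}>0$, the rate increase of user
$i$ is
\[
\triangle R_i=\max\Big\{
\frac{W\log_2(1+\Gamma_i+\sum_k\triangle\mathtt{SNR}_{ik})}{n_i+1}
-W\log_2(1+\Gamma_i),\;0\Big\}.
\]
All we need from these formulas is that they depend on the allocation only
through user $i$'s own powers $P_{i1},\dots,P_{iK}$.

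\section{Auction Mechanisms}

The auctions of \cite{HHCP} run as follows.
\begin{itemize}
\item \emph{Initialization}: Relay $r_k$ fixes a price $\pi_k>0$ and a reserve
bid $\beta_k>0$.
\item \emph{Bids}: User $i$ chooses
$\bb_i=(b_{i1},\dots,b_{iK})\in[0,\infty)^K$.
\item \emph{Allocation}: The powers are
\begin{equation}\label{eq:alloc}
P_{ik}=\frac{b_{ik}}{b_{ik}+a_{ik}(\bb)}\,P_{r_k},
\qquad a_{ik}(\bb)=\beta_k+\sum_{j\ne i}b_{jk}.
\end{equation}
Thus $a_{ik}(\bb)$ is the total bid against user $i$ at relay $r_k$.
\item \emph{Payments}: The SNR auction charges
$C_i=\sum_k\pi_kq_{ik}\triangle\mathtt{SNR}_{ik}$, where the $q_{ik}$ are fixed
priority coefficients. The power auction charges $C_i=\sum_k\pi_kP_{ik}$.
\end{itemize}
The payoff of user $i$ is $U_i=\triangle R_i-C_i$. A \emph{best response}
maximizes $U_i$ over $\bb_i$, with the other bids held fixed. An NE is a profile
$\bb^*$ in which every user plays a best response.

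\subsection{Best Responses in the SNR and Power Auctions}

We first derive the form of the best responses.

\begin{lemma}\label{lem:br}
In either auction, each user $i$ has a function $V_i$ on $[0,\infty)^K$ with the
following property. Whatever the others bid, the best responses of user $i$ are
exactly the bids $b_{ik}=f_{ik}\,a_{ik}(\bb)$, $k=1,\dots,K$, for which
$\ff_i=(f_{i1},\dots,f_{iK})$ maximizes $V_i$.
\end{lemma}

\begin{proof}
Put $f_{ik}=b_{ik}/a_{ik}(\bb)$. By (\ref{eq:alloc}),
$P_{ik}=P_{r_k}f_{ik}/(1+f_{ik})$, so $U_i$ is a function $V_i$ of $\ff_i$ alone.
Each $a_{ik}(\bb)$ is positive and independent of $\bb_i$, so $\ff_i$ ranges over
all of $[0,\infty)^K$ as $\bb_i$ does.
\end{proof}

Each user therefore computes its coefficients $\ff_i$ once, breaking any tie by
a fixed rule. At an NE $\bb^*$, the ratios
\begin{equation}\label{eq:fstar}
f^*_{ik}=b^*_{ik}/a_{ik}(\bb^*),\qquad k=1,\dots,K,
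\end{equation}
maximize $V_i$. So $\ff_i=\ff_i^*$ if user $i$'s best response is unique, or if
it breaks ties as it does at $\bb^*$.

\subsection{Asynchronous Best Response Updates}

Fix bounds $0\le\lo_{ik}\le\hi_{ik}<\infty$, and write
$[x]_l^h=\max\{\min\{x,h\},l\}$. User $i$ updates in the time slots of a set
$\mathcal{T}_i$. The algorithm of \cite{HHCP} is the following.

\medskip\noindent\textbf{Algorithm 1.}
Start from any $\bb(0)$ within the bounds. For $t=1,2,\dots$ and all $i,k$, set
\[
b_{ik}(t)=
\begin{cases}
\big[f_{ik}\,a_{ik}(\bb(t-1))\big]_{\lo_{ik}}^{\hi_{ik}},&t\in\mathcal{T}_i,\\[1mm]
b_{ik}(t-1),&t\notin\mathcal{T}_i.
\end{cases}
\]

We allow arbitrary fixed coefficients $f_{ik}\in[0,\infty]$, where
$f_{ik}=\infty$ means bidding $\hi_{ik}$. This includes the closed-form
coefficients of \cite{HHCP}, without relying on their derivation. Call $\bb^*$ a
\emph{fixed point} if
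$b^*_{ik}=[f_{ik}\,a_{ik}(\bb^*)]_{\lo_{ik}}^{\hi_{ik}}$ for all $i,k$.

\begin{theorem}\label{thm:conv}
If every $\mathcal{T}_i$ is infinite and $\bb^*$ is a fixed point, then
Algorithm~1 converges to $\bb^*$ from every $\bb(0)$.
\end{theorem}

\begin{proof}
Bids to different relays do not interact, so fix a relay and drop the index $k$.
Let
\[
z=\beta+\sum_i b_i^*,\qquad
e_i=\limsup_{t\to\infty}|b_i(t)-b_i^*|,\qquad
E=\sum_i e_i .
\]
The bids are bounded, so $E<\infty$.

Against a total $a>0$, user $i$ bids $g(a)=[f_ia]_{\lo_i}^{\hi_i}$. Here $g(a)$
is nondecreasing, and $g(a)/a=[f_i]_{\lo_i/a}^{\hi_i/a}$ is nonincreasing. At
$a^*=z-b_i^*>0$ we have $g(a^*)=b_i^*$. Hence $g(a)$ lies between $b_i^*$ and
$b_i^*a/a^*$, which gives $a^*|g(a)-b_i^*|\le b_i^*|a-a^*|$. So for
$t\in\mathcal{T}_i$,
\begin{equation}\label{eq:step}
(z-b_i^*)\,|b_i(t)-b_i^*|\;\le\;b_i^*\sum_{j\ne i}|b_j(t-1)-b_j^*| .
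\end{equation}
A bid is constant between updates, so $e_i$ is also the limit superior along
$\mathcal{T}_i$. Thus (\ref{eq:step}) gives $(z-b_i^*)e_i\le b_i^*(E-e_i)$, that
is,
\begin{equation}\label{eq:share}
z\,e_i\le b_i^*E .
\end{equation}
Summing over $i$ gives $zE\le(z-\beta)E$. Since $\beta>0$, we get $E=0$.
\end{proof}

It remains to see for which bounds an NE is a fixed point.

\begin{theorem}\label{thm:ne}
Let $\bb^*$ be an NE of the SNR auction or of the power auction, and let every
$\mathcal{T}_i$ be infinite. Then there are finite bounds under which
Algorithm~1 converges to $\bb^*$ from every $\bb(0)$. More precisely:
\begin{itemize}
\item[(a)] If $\ff_i=\ff_i^*$ for all $i$, as is the case for best response
coefficients when best responses are unique, then all finite bounds with
$\lo_{ik}\le b^*_{ik}\le\hi_{ik}$ have this property.
\item[(b)] For arbitrary fixed coefficients, finite bounds have this property if
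and only if, for all $i,k$, we have $\lo_{ik}\le b^*_{ik}\le\hi_{ik}$, with
$\hi_{ik}=b^*_{ik}$ when $f_{ik}>f^*_{ik}$, and $\lo_{ik}=b^*_{ik}$ when
$f_{ik}<f^*_{ik}$.
\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{eq:fstar}), the number $f_{ik}a_{ik}(\bb^*)$ is above, equal to or
below $b^*_{ik}$ according as $f_{ik}$ is above, equal to or below $f^*_{ik}$. So
the conditions in (b) say exactly that $\bb^*$ is a fixed point. They are
sufficient by Theorem~\ref{thm:conv}. They are necessary because the update is
continuous and every user applies it infinitely often, so any limit is a fixed
point. Part (a) is a special case. Finally, the conditions can always be met:
take $\lo_{ik}=0$ and any finite $\hi_{ik}>b^*_{ik}$, except where (b)
prescribes a value.
\end{proof}

Theorem~\ref{thm:ne} contains \cite[Theorem~5]{HHCP}, and does not need the NE to
be unique or nonzero, or the gaps between updates to be bounded. That paper
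regards the NE as a fixed point of the best response functions used by the
algorithm, which is case (a). There the users need not know the NE: a zero lower
bound and any large enough upper bound suffice. Part (b) settles the remaining
case, in which some user's rule selects a response other than the one it plays
at $\bb^*$.

Outdated information does not affect the proof. If user $i$ sees
$b_j(\tau_{ij}(t))$ in place of $b_j(t-1)$, where $\tau_{ij}(t)<t$ and
$\tau_{ij}(t)\to\infty$, then (\ref{eq:step}) holds with these delayed bids and
still yields (\ref{eq:share}).

\section{Numerical Example}

A small example shows why the limit is taken before the sum. Consider one relay
with $\beta=1$, and two users with $f_1=2$, $f_2=1/4$ and bids in $[0,10]$. The
fixed point is $\bb^*=(5,3/2)$. Starting from $(5,5/2)$, let the users take
turns, with user~1 first.
\[
\begin{array}{c|cccccc}
t&0&1&2&3&4&5\\\hline
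b_1(t)&5&7&7&6&6&5.5\\
b_2(t)&2.5&2.5&2&2&1.75&1.75\\
\sum_i|b_i(t)-b_i^*|&1&3&2.5&1.5&1.25&0.75
\end{array}
\]
The total error triples in the first slot, so it is not a decreasing quantity.
For the limiting errors, however, (\ref{eq:share}) reads $e_1\le\frac23E$ and
$e_2\le\frac15E$ under every schedule in which both users keep updating. Thus
$E\le\frac{13}{15}E$. The missing $\frac{2}{15}$ is the share of the power held
back by the reserve bid.

\section{Conclusions}

The asynchronous convergence theorem of \cite{HHCP} has been derived from the
auction rules by summing one inequality over the users. For fixed coefficients
and finite bounds, and with every user updating infinitely often, the bids
converge to a given NE exactly when it is a fixed point of the clipped update.
The argument is qualitative. For convergence rates under bounded delays, the
longer contraction analysis of \cite{FJC} remains the appropriate tool.

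\end{document}
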